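\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\pt}{\partial_t}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\bu}{\overline u}
\newcommand{\br}{\overline\rho}
\newcommand{\bmu}{\overline\mu}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\step}[1]{\medskip\noindent\underline{\sc Step #1:}\ }

\begin{document}

\begin{center}
{\Large\bf Optimal control of a nonstandard nonlocal phase field\\[1mm]
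system with unbounded sign-changing controls\\[2mm]
in any space dimension}

\vspace{6mm}
{\small {\bf Key words:} Distributed optimal control, nonlocal phase field systems, singular
potentials, maximal regularity, first-order necessary optimality conditions.\\[2mm]
{\bf AMS (MOS) Subject Classification:} 35K55, 49K20, 49J50, 74A15.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Colli, Gilardi and Sprekels derived first-order optimality conditions for a nonlocal version of
Podio-Guidugli's phase segregation model with a singular potential. They worked in three dimensions,
with controls that are nonnegative, bounded, and of class $H^1$ in time. We treat every dimension $d$
and controls of arbitrary sign in $L^r$, where $r\ge2$ and $r>d/2$. The coupling function need not be
concave, and the nonlocal operator need not be smoothing. The initial order parameter has to be
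bounded away from the pure phases, but may be merely measurable. We prove that the state system is
well posed, that the control-to-state mapping is continuously Fr\'echet differentiable from $L^r$
into $L^2\times L^2$, and that the optimality conditions hold for every closed convex set of
admissible controls. Optimal controls exist if this set is bounded, or if $r=2$ (so $d\le3$) and the
control cost is positive. The results include cases in which the chemical potential is unbounded and
the order parameter is not uniformly separated from the pure phases.
\end{abstract}

\section{Introduction}

Fix $d\ge1$, $T>0$ and a bounded domain $\Omega\subset\mathbb R^d$ with smooth boundary $\Gamma$.
We write $Q:=\Omega\times(0,T)$, $\Sigma:=\Gamma\times(0,T)$, and $\dn$ for the outward normal
derivative. Throughout, $r$ is an exponent with
\begin{equation}\label{r}
2\le r<\infty,\qquad r>d/2 .
\end{equation}
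In particular, $r=2$ is allowed if $d\le3$. Our subject is the following problem.

\medskip\noindent
{\bf (CP)} Minimize
\begin{equation}\label{cost}
J(u,\rho,\mu)=\frac{\beta_1}2\int_Q|\rho-\rho_Q|^2+\frac{\beta_2}2\int_Q|\mu-\mu_Q|^2
+\frac{\beta_3}2\int_Q|u|^2
\end{equation}
over all $u$ in a closed convex set $\uad\subset L^r(Q)$, where $(\rho,\mu)$ solves
\begin{align}
(1+2g(\rho))\,\pt\mu+\mu\,g'(\rho)\,\pt\rho-\Delta\mu&=u&&\text{a.e. in }Q,\label{ss1}\\
\pt\rho+B[\rho]+F'(\rho)&=\mu\,g'(\rho)&&\text{a.e. in }Q,\label{ss2}\\
\dn\mu&=0&&\text{a.e. on }\Sigma,\label{ss3}\\
\rho(0)=\rho_0,\qquad\mu(0)&=\mu_0&&\text{a.e. in }\Omega.\label{ss4}
\end{align}

The system goes back to Podio-Guidugli's theory \cite{PG} of phase segregation on an atomic lattice.
The unknown $\rho\in(0,1)$ is an order parameter, $\mu$ is the chemical potential, and $u$ is a source
of microenergy. The derivative of the potential $F$ blows up at $0$ and $1$. In the standard example,
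$F$ is a smooth perturbation of
\begin{equation}\label{log}
F_{\log}(\rho)=\hat c\,\bigl(\rho\log\rho+(1-\rho)\log(1-\rho)\bigr),\qquad\hat c>0 .
\end{equation}
The operator $B$, typically a spatial convolution, describes long-range interactions.

The local model, with $-\Delta\rho$ in place of $B[\rho]$, was analyzed in \cite{CGPS}, and its
distributed control in \cite{CGPSco}. Well-posedness of the uncontrolled nonlocal system was proved
in \cite{CGStik}. The work closest to ours is that of Colli, Gilardi and Sprekels \cite{CGS}. They
obtained existence of optimal controls and first-order necessary conditions for $d=3$ and
\begin{equation}\label{oldU}
\uad=\bigl\{u:\ 0\le u\le u_{\max},\ \|u\|_{H^1(0,T;L^2(\Omega))}\le R\bigr\},
\qquad u_{\max}\in L^\infty(Q).
\end{equation}
They assume that $g$ is concave, that $\mu_0\ge0$ and $\rho_0\in H^1(\Omega)$, and that $B$ has
several smoothing and regularity properties. The condition $u\ge0$ is described there as indispensable
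for the analysis. It gives $\mu\ge0$, hence $\mu g''(\rho)\le0$, and this sign is used in
\cite{CGStik} to estimate $\nabla\rho$. The sequel \cite{CGSobst} on the double obstacle potential
keeps these restrictions. For other phase field systems with singular potentials, second-order
conditions have since been derived on the basis of a uniform separation of the order parameter from
the pure phases; see, e.g., \cite{CSS,CST}.

We show that none of the restrictions just listed is needed. Our hypotheses are {\bf(A1)}--{\bf(A5)}
below. They retain from \cite{CGS} the structure of $F$ and the separation of $\rho_0$ from $0$ and $1$.
Under these hypotheses and \eqref{r}, we prove the following.
\begin{itemize}
\item The state system has a unique strong solution for every $u\in L^r(Q)$
(Theorem~\ref{Tstate}).
\item The control-to-state mapping is continuously Fr\'echet differentiable from $L^r(Q)$ into
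$L^2(Q)^2$ (Theorem~\ref{Tdiff}). In \cite{CGS}, directional derivatives along admissible directions
were obtained, in a stronger norm for the states.
\item Optimal controls exist if $\uad$ is bounded, or if $r=2$ and $\beta_3>0$
(Theorem~\ref{Texist}). Every locally optimal control satisfies the optimality system of
\cite{CGS}, whether or not $\uad$ is bounded (Theorems~\ref{Tadj} and~\ref{Tmain}).
\end{itemize}
For $d\le3$ this covers every nonempty closed convex subset of $L^2(Q)$, including $L^2(Q)$ itself.
For $d\ge4$, controls that are only square integrable are not covered. The choice $d=r=3$ gives back
Theorems~4.1 and~4.2 and Corollary~4.3 of \cite{CGS}. Since the $H^1$ bound in \eqref{oldU} is no
longer required, box constraints now lead to a pointwise projection formula (Corollary~\ref{Cbox}).

In this generality $\mu$ and $F''(\rho)$ can be unbounded (Remark~\ref{Rsep}). Our substitute for
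uniform bounds is the estimate
\begin{equation}\label{keyintro}
\operatorname*{ess\,sup}_{x\in\Omega}\int_0^T|\mu(x,t)|^2\,dt\le C .
\end{equation}
It comes from the identity $\pt((1+2g(\rho))\mu^2)-\Delta\mu^2+2|\nabla\mu|^2=2u\mu$, whose integral
over $\Omega$ is the basic energy identity of \cite{CGPS,CGStik}. We integrate it in time instead,
and obtain an elliptic inequality for $\int_0^T\mu^2dt$. This device is borrowed from the theory of
reaction-diffusion systems with control of mass; see \cite{Pierre,FMT}. As \eqref{ss2} is essentially
an ordinary differential equation at each point $x$, the bound \eqref{keyintro} is well suited to it.
It makes $\rho$ H\"older continuous in time, uniformly in $x$, so that maximal regularity applies to
\eqref{ss1} with no information on $\nabla\rho$. It also allows us to solve the adjoint system with
only a lower bound on $F''$. Uniqueness and differentiability then follow by a duality argument of
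Holmgren type.

Section~2 contains the hypotheses and the analysis of the state system. Section~3 deals with
differentiability, and Section~4 with the control problem.

We put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $Q_t:=\Omega\times(0,t)$ and $Q^t:=\Omega\times(t,T)$.
The norm of $L^s(\Omega)$ is $\|\cdot\|_s$, and $v_t=\pt v$. For $2\le s<\infty$, let
\[
W_s:=\{w\in W^{2,s}(\Omega):\dn w=0\},\qquad
\cX_s(I):=W^{1,s}(I;L^s(\Omega))\cap L^s(I;W_s),
\]
and $\cX_s:=\cX_s(0,T)$. The trace space $\cT_s:=\{w(0):w\in\cX_s\}$ carries the quotient norm.
We use mixed norms in which the \emph{time} integration is performed first:
\[
\|v\|_{\sigma,s}:=\bigl\|\,x\mapsto\|v(x,\cdot)\|_{L^s(0,T)}\,\bigr\|_\sigma .
\]
By Minkowski's inequality, $\|v\|_{\sigma,s}\le\|v\|_{L^s(0,T;L^\sigma(\Omega))}$ if $s\le\sigma$.
Define $\ell\in(2,\infty]$ by $1/\ell=1/2-1/r$. By \eqref{r}, the embedding
$W_r\subset C^0(\overline\Omega)$ is compact, and $W_2\subset L^\ell(\Omega)$. Hence
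\begin{equation}\label{emb}
\|v\|_{\infty,r}+\|v\|_{r,\infty}\le C\|v\|_{\cX_r},\qquad
\|v\|_{\ell,2}\le C\|v\|_{L^2(0,T;W_2)} .
\end{equation}
Moreover, $\cX_r$ is compactly embedded in the Banach space
\[
\cZ:=L^r(0,T;C^0(\overline\Omega))\cap L^2(\Omega;C^0[0,T]).
\]
This follows from the Aubin--Lions lemma \cite[Sect.~8, Cor.~4]{Simon} and the inequality
$\|v\|_{2,\infty}^2\le C\|v\|_{L^2(Q)}\|v\|_{H^1(0,T;H)}$. Finally, the parabolic Sobolev embeddings
\cite[Ch.~II, Lemma~3.3]{LSU} give
\begin{equation}\label{emb2}
\cX_r\subset C^0(\overline Q)\quad\text{and}\quad\cX_2\subset L^\ell(Q)\qquad\text{if }r>(d+2)/2 .
\end{equation}

\section{Problem statement and results for the state system}

In addition to \eqref{r}, we assume the following.

\medskip\noindent
{\bf(A1)} $F=F_1+F_2$ with $F_2\in C^2[0,1]$ and a convex $F_1\in C^2(0,1)$ such that
$F_1'(0+)=-\infty$ and $F_1'(1-)=+\infty$.

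\smallskip\noindent
{\bf(A2)} $\rho_0$ is measurable with $0<\operatorname{ess\,inf}\rho_0\le
\operatorname{ess\,sup}\rho_0<1$, and $\mu_0\in\cT_r$.

\smallskip\noindent
{\bf(A3)} $g\in C^2[0,1]$, and $a_*\le1+2g\le a^*$ on $[0,1]$ with constants $a_*,a^*>0$.

\smallskip\noindent
{\bf(A4)} $B:L^2(Q)\to L^2(Q)$ is G\^ateaux differentiable, and $v\mapsto DB[v]w$ is continuous in
$L^2(Q)$ for each fixed $w\in L^2(Q)$. There is a constant $C_B$ such that
\begin{align}
&\|DB[v]w\|_{L^2(Q_t)}\le C_B\|w\|_{L^2(Q_t)}&&\text{for all }v,w\in L^2(Q),\ t\in(0,T],\label{B1}\\
&\|B[v]\|_{L^\infty(Q)}\le C_B&&\text{whenever }0\le v\le1.\label{B2}
\end{align}

\noindent
{\bf(A5)} $\beta_1,\beta_2,\beta_3\ge0$, $\rho_Q,\mu_Q\in L^2(Q)$, and $\uad\subset L^r(Q)$ is
nonempty, closed and convex.

\begin{remark}\label{Rtrace}
We have $\cT_2=V$ and $\cT_r\subset W^{2-2/r,r}(\Omega)\subset L^{2r}(\Omega)$, where the last
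embedding holds because $d<2r\le4r-4$. If $d\le3$, then $W_2\subset\cT_3$. Indeed, the solution $w$
of the Neumann heat equation with $w(0)\in W_2$ satisfies
$w_t=\Delta w\in L^\infty(0,T;H)\cap L^2(0,T;V)\subset L^3(Q)$. Thus the hypotheses of \cite{CGS}
imply ours, both for $r=2$ and for $r=3$.
\end{remark}

\begin{remark}
Integrating \eqref{B1} along segments gives
\begin{equation}\label{B3}
\|B[v_2]-B[v_1]\|_{L^2(Q_t)}\le C_B\|v_2-v_1\|_{L^2(Q_t)} .
\end{equation}
By Young's convolution inequality and dominated convergence, {\bf(A4)} holds for
\[
B[v](x,t)=\int_\Omega k(x-y)\,\chi\bigl(v(x,t),v(y,t)\bigr)\,dy
\]
if $k\in L^1(\mathbb R^d)$ and $\chi\in C^1(\mathbb R^2)$ has a bounded gradient. This includes the
nonlocal diffusion operators given by $\chi(v,w)=v-w$, which are not smoothing.
\end{remark}

By a \emph{solution} of the state system we mean a pair $(\rho,\mu)\in H^1(0,T;H)\times\cX_r$ that
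satisfies $0<\rho<1$ a.e. in $Q$ and \eqref{ss1}--\eqref{ss4}.

\begin{theorem}\label{Tstate}
Assume \eqref{r} and {\bf(A1)}--{\bf(A4)}. For every $u\in L^r(Q)$, the state system has a unique
solution $(\rho,\mu)$. If $\|u\|_{L^r(Q)}\le R$, then
\begin{equation}\label{bound}
\|\mu\|_{\cX_r}+\|\mu\|_{\infty,r}+\|\pt\rho\|_{\infty,r}\le K_1,
\end{equation}
where $K_1$ depends only on $R$ and the data. For a.e. $x$, the range of $\rho(x,\cdot)$ is a compact
subset of $(0,1)$. If in addition $r>(d+2)/2$, then $\mu\in C^0(\overline Q)$ and
\begin{equation}\label{sep}
|\mu|\le\mu^*,\qquad0<\rho_*\le\rho\le\rho^*<1\qquad\text{a.e. in }Q,
\end{equation}
with constants depending only on $R$ and the data.
\end{theorem}

The proof uses three lemmas. The first concerns linear equations whose coefficients have no spatial
regularity. Its proof is the usual freezing of coefficients in time; cf.~\cite{PS}.

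\begin{lemma}\label{Llin}
Let $2\le s<\infty$, and let $a,a_0$ be measurable functions on $Q$ with $a_*\le a\le a^*$ and
$\|a_t\|_{\infty,2}+\|a_0\|_{\infty,s}\le\Lambda$. For $f\in L^s(Q)$ and $w_0\in\cT_s$, the problem
\[
a\,w_t+a_0\,w-\Delta w=f,\qquad w(0)=w_0,
\]
has a unique solution $w\in\cX_s$. For all $t\in(0,T]$,
\[
\|w\|_{\cX_s(0,t)}\le C\bigl(\|f\|_{L^s(Q_t)}+\|w_0\|_{\cT_s}\bigr),
\]
where $C$ depends only on $\Omega,T,s,a_*,a^*$ and $\Lambda$.
\end{lemma}

\begin{proof}
We use the following theorem of Lamberton \cite{Lam}. Let $A$ be a nonnegative self-adjoint operator
on the $L^2$ space of a $\sigma$-finite measure, and suppose that $e^{-tA}$ is contractive on
$L^\sigma$ for all $\sigma\in[1,\infty]$. Then the solution of $w'+Aw=f$, $w(0)=0$, satisfies
$\|w'\|_{L^s(0,T;L^s)}\le C\|f\|_{L^s(0,T;L^s)}$. The constant can be chosen independently of $A$ and
of the measure. Otherwise the direct sum of a sequence of such operators would contradict the theorem.

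Let $I=(t_1,t_2)\subset(0,T)$ have length at most $\tau$, and put $a_1:=a(\cdot,t_1)$. The operator
$A=a_1^{-1}(1-\Delta)$ with domain $W_2$ is associated with the Dirichlet form $(\cdot,\cdot)_V$ on
$L^2(\Omega,a_1dx)$, so the theorem applies to it. Combined with elliptic $L^s$ regularity, it shows
that $a_1\pt+1-\Delta$ is an isomorphism from $\{w\in\cX_s(I):w(t_1)=0\}$ onto
$L^s(\Omega\times I)$. The norm of the inverse is bounded in terms of $\Omega,T,s,a_*,a^*$.

On $\Omega\times I$ we have $|a-a_1|\le\Lambda\tau^{1/2}$. If $w(t_1)=0$, we also have
$\sup_I|w(x,\cdot)|\le\tau^{1-1/s}\|w_t(x,\cdot)\|_{L^s(I)}$. Therefore
\[
\|(a-a_1)w_t+(a_0-1)w\|_{L^s(\Omega\times I)}
\le\bigl(\Lambda\tau^{1/2}+(\Lambda+T^{1/s})\tau^{1-1/s}\bigr)\|w_t\|_{L^s(\Omega\times I)} .
\]
Fix $\tau$ small, depending only on the listed quantities. By a Neumann series,
$a\pt+a_0-\Delta$ is an isomorphism between the same spaces, with a uniformly bounded inverse.

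We now solve the problem on consecutive intervals of length at most $\tau$. To reduce to zero initial
values, we subtract on the first interval an extension of $w_0$ in $\cX_s$. On each later interval
we subtract the even reflection in time of the solution already constructed. This is legitimate
because $\|a_0w\|_{L^s(Q)}\le\Lambda\|w\|_{s,\infty}$. After finitely many steps we obtain existence,
uniqueness on every interval $(0,t)$, and the estimate for $t=T$. Replacing $f$ by zero on $Q^t$
gives the estimate for all $t$.
\end{proof}

\begin{lemma}\label{Lode}
For every $m\in\cZ$ there is a unique $\rho=\cR(m)\in H^1(0,T;H)$ with $0<\rho<1$ a.e. such that
\begin{equation}\label{ode}
\rho_t+B[\rho]+F'(\rho)=m\,g'(\rho),\qquad\rho(0)=\rho_0 .
\end{equation}
For a.e. $x$, the function $\rho(x,\cdot)$ takes values in a compact subinterval of $(0,1)$ that is
determined by the data and an upper bound for $\sup_t|m(x,t)|$. Moreover, with $C$ depending only on
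the data,
\begin{equation}\label{ode1}
\|\rho_t(x,\cdot)\|_{L^s(0,T)}\le C\bigl(1+\|m(x,\cdot)\|_{L^s(0,T)}\bigr)\quad\text{for }s\in\{2,r\}.
\end{equation}
If $m_1,m_2\in\cZ$ and $\|m_2\|_{\infty,2}\le\Lambda$, then
\begin{equation}\label{ode2}
\|\cR(m_2)-\cR(m_1)\|_{2,\infty}\le C_\Lambda\|m_2-m_1\|_{L^2(Q)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in\mathcal K:=\{v\in L^2(Q):0\le v\le1\}$. For a.e. $x$, consider the scalar problem
\[
y'+F_1'(y)=\psi:=m(x,\cdot)g'(y)-F_2'(y)-B[v](x,\cdot),\qquad y(0)=\rho_0(x).
\]
It is locally uniquely solvable, and $|\psi|\le C(1+|m|)$ by \eqref{B2}. Since $m(x,\cdot)$ is
bounded, {\bf(A1)} implies that $y'<0$ when $y$ is near $1$, and $y'>0$ when $y$ is near $0$. So $y$
exists on $[0,T]$ and stays in a compact interval of the stated kind. It is measurable in $x$, as one
sees from Picard iteration for truncated equations.

As in \cite{CGStik}, we multiply by $|F_1'(y)|^{s-2}F_1'(y)$, but we integrate in time only. A
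primitive of $|F_1'|^{s-2}F_1'$ is convex, hence bounded below on $(0,1)$, and it is bounded on the
essential range of $\rho_0$. Thus
\[
\int_0^T|F_1'(y)|^s\,dt\le C+\int_0^T|\psi|\,|F_1'(y)|^{s-1}dt .
\]
Young's inequality and the equation give \eqref{ode1} for $y$. In particular, $y\in H^1(0,T;H)$.

Let $y_i$ correspond to $(m_i,v_i)$, $i=1,2$. Since $F_1'$ is monotone,
\[
\pt|y_2-y_1|\le C(1+|m_2|)\,|y_2-y_1|+C|m_2-m_1|+|B[v_2]-B[v_1]| .
\]
We have $\int_0^T|m_2(x,t)|\,dt\le T^{1/2}\Lambda$ for a.e. $x$. We apply Gronwall's lemma at each
$x$, square, integrate over $\Omega$, and use \eqref{B3}. The result is
\begin{equation}\label{ode3}
\int_\Omega\sup_{[0,t]}|y_2-y_1|^2dx\le C_\Lambda\Bigl(\|m_2-m_1\|_{L^2(Q)}^2
+\int_0^t\|v_2-v_1\|_H^2\,d\tau\Bigr).
\end{equation}
For $m_1=m_2=m$, this shows that a power of the map $v\mapsto y$ is a contraction on $\mathcal K$.
The fixed points of this map are exactly the solutions of \eqref{ode}. Finally, \eqref{ode2} follows
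from \eqref{ode3} with $v_i=y_i$ and Gronwall's lemma.
\end{proof}

The third lemma is the estimate \eqref{keyintro}. Its constant does not depend on $a_t$.

\begin{lemma}\label{Lkey}
Let $a\in H^1(0,T;H)$ with $a_*\le a\le a^*$, let $u\in L^r(Q)$, and let $\mu\in\cX_r$ satisfy
$a\mu_t+\frac12a_t\mu-\Delta\mu=u$ a.e. in $Q$. Then
\[
\|\mu\|_{\infty,2}\le C\bigl(\|\mu(0)\|_{2r}+\|u\|_{L^r(Q)}\bigr),
\]
where $C$ depends only on $\Omega,T,r,a_*$ and $a^*$.
\end{lemma}

\begin{proof}
Put
\[
\Theta(x):=\int_0^T\mu(x,t)^2dt,\qquad U(x):=\|u(x,\cdot)\|_{L^2(0,T)},\qquad
D:=\|\mu(0)\|_{2r}+\|u\|_{L^r(Q)} .
\]
Then $\|U\|_r\le CD$. Since $W_r\subset V\cap L^\infty(\Omega)$, we have
$\mu^2\in L^1(0,T;V\cap L^\infty(\Omega))$, and so $\Theta\in V\cap L^\infty(\Omega)$.

For a.e. $x$, the function $(a\mu^2)(x,\cdot)$ is absolutely continuous with derivative
$2\mu(u+\Delta\mu)$. Multiply this identity by $\phi\in V\cap L^\infty(\Omega)$ with $\phi\ge0$, and
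integrate over $Q_t$ and by parts. Discarding the term $2\int_{Q_t}|\nabla\mu|^2\phi$, we get
\begin{equation}\label{key1}
\int_\Omega(a\mu^2)(t)\,\phi+\int_{Q_t}\nabla\mu^2\cdot\nabla\phi
\le a^*\int_\Omega\mu(0)^2\phi+2\int_{Q_t}|u||\mu|\,\phi .
\end{equation}
For $\phi=1$, Gronwall's lemma gives $\|\Theta\|_1\le CD^2$. For $t=T$, \eqref{key1} gives
\[
(\Theta,\phi)_V\le\int_\Omega f\phi,\qquad\text{where}\quad
f:=\Theta+a^*\mu(0)^2+2U\Theta^{1/2}\in L^r(\Omega).
\]
Let $\Psi\in W_r$ solve $\Psi-\Delta\Psi=f$. The choice $\phi=(\Theta-\Psi)^+$ shows that
$\Theta\le\Psi$. Consequently,
\[
\|\Theta\|_\infty\le C\|f\|_r
\le C\bigl(\|\Theta\|_\infty^{1-1/r}\|\Theta\|_1^{1/r}+D^2+D\,\|\Theta\|_\infty^{1/2}\bigr).
\]
As $\|\Theta\|_\infty$ is finite, Young's inequality yields $\|\Theta\|_\infty\le CD^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tstate}]
Here we prove existence, and we establish the stated properties for \emph{every} solution. Uniqueness
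is proved together with Theorem~\ref{Tstab} below. The constants $C$ depend only on $R$ and the data.

\step1 {\it A priori estimate.}
Let $\lambda\in[0,1]$, and let $(\rho,\mu)$ be a solution with $(u,\mu_0)$ replaced by
$(\lambda u,\lambda\mu_0)$. Then $\mu\in\cZ$ and $\rho=\cR(\mu)$. Put $a:=1+2g(\rho)$, so that
$\frac12a_t=g'(\rho)\rho_t$. By Lemma~\ref{Lkey}, Remark~\ref{Rtrace} and \eqref{ode1},
\begin{equation}\label{ap1}
\|\mu\|_{\infty,2}+\|a_t\|_{\infty,2}\le C .
\end{equation}
Let $M(x):=\sup_t|\mu(x,t)|$ and $N(x):=\|\mu(x,\cdot)\|_{W^{1,r}(0,T)}$. We use the one-dimensional
Gagliardo--Nirenberg inequality
\[
\|z\|_{L^\infty(0,T)}\le C\|z\|_{L^2(0,T)}^{1-\theta}\|z\|_{W^{1,r}(0,T)}^\theta,
\qquad\theta=\frac r{3r-2}\,.
\]
Together with \eqref{ap1}, it gives $M\le CN^\theta$. Also by \eqref{ap1},
$\|\mu(x,\cdot)\|_{L^r(0,T)}\le CM(x)^{1-2/r}$. Hence \eqref{ode1} with $s=r$ implies
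\[
\|(\mu\rho_t)(x,\cdot)\|_{L^r(0,T)}\le CM(x)\bigl(1+M(x)^{1-2/r}\bigr)\le C\bigl(1+N(x)^\gamma\bigr),
\qquad\gamma:=\frac{2r-2}{3r-2}<1 .
\]
It follows that $\|\mu\rho_t\|_{L^r(Q)}\le C(1+\|\mu\|_{\cX_r}^\gamma)$. By \eqref{ap1}, we can apply
Lemma~\ref{Llin} with $s=r$, $a_0=0$ and $f=\lambda u-\mu g'(\rho)\rho_t$. We find
$\|\mu\|_{\cX_r}\le C(1+\|\mu\|_{\cX_r}^\gamma)$, and so $\|\mu\|_{\cX_r}\le C$. Now \eqref{bound}
follows from \eqref{emb} and \eqref{ode1}. The assertions on the range of $\rho$ and \eqref{sep}
follow from Lemma~\ref{Lode} and \eqref{emb2}.

\step2 {\it Existence.}
For $m\in\cZ$, put $\rho:=\cR(m)$. By \eqref{ode1}, $\|\rho_t\|_{\infty,r}\le C(1+\|m\|_\cZ)$. So
Lemma~\ref{Llin} provides a unique $\mu=:\cG(m)\in\cX_r$ that solves the linear equation \eqref{ss1}
with this $\rho$ and with $\mu(0)=\mu_0$. The map $\cG$ sends bounded subsets of $\cZ$ to bounded
subsets of $\cX_r$, which are relatively compact in $\cZ$.

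To prove continuity, let $m_n\to m$ in $\cZ$ and $\rho_n:=\cR(m_n)$. By Lemma~\ref{Lode},
$\rho_n\to\rho$ and $\pt\rho_n\wto\pt\rho$ in $L^2(Q)$. Along a subsequence, $\rho_n\to\rho$ a.e., and
$\mu_n:=\cG(m_n)$ converges to some $\mu$ weakly in $\cX_r$ and strongly in $\cZ$. Then $g(\rho_n)$
and $\mu_ng'(\rho_n)$ converge strongly in $L^2(Q)$. Thus every term of \eqref{ss1} passes to the
limit weakly in $L^1(Q)$, and $\mu=\cG(m)$. Hence $\cG:\cZ\to\cZ$ is continuous and compact.

If $m=\lambda\cG(m)$ with $\lambda\in[0,1]$, then $(\cR(m),m)$ is a solution for the data
$(\lambda u,\lambda\mu_0)$. By Step~1, the set of all such $m$ is bounded in $\cZ$. By Schaefer's
fixed point theorem \cite[Thm.~11.3]{GT}, $\cG$ has a fixed point $\mu$, and $(\cR(\mu),\mu)$ is a
solution.
\end{proof}

\begin{remark}\label{Rsep}
Both parts of \eqref{sep} can fail if $r<(d+2)/2$, in particular for $d=3$ and $r=2$. Take
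$g(\rho)=\rho$, $B=0$, $F=F_{\log}$ and a point $(x_0,t_0)\in Q$, and put
$\delta:=|x-x_0|^4+(t-t_0)^2$. Choose a smooth $\rho$ that equals $1-\delta$ near $(x_0,t_0)$, equals
$1/2$ outside a compact subset of $Q$, and takes values in $(0,1)$ except at $(x_0,t_0)$. Define $\mu$
by \eqref{ss2}, and then $u$ by \eqref{ss1}. Near $(x_0,t_0)$, the function $\mu+\hat c\log\delta$ is
smooth, so $|\mu_t|+|D^2\mu|\le C\delta^{-1/2}$. This bound belongs to $L^r(Q)$ for $r<(d+2)/2$.
Thus $u\in L^r(Q)$, and $(\rho,\mu)$ is a solution with $\rho_0=1/2$ and $\mu_0=0$. However, $\mu$ is
unbounded and $\operatorname{ess\,sup}\rho=1$.
\end{remark}

\begin{remark}
If $u\ge0$ and $\mu_0\ge0$, then testing \eqref{ss1} by the negative part of $\mu$ gives $\mu\ge0$,
as the physical interpretation requires. This sign is used nowhere in the paper. The condition
$r>d/2$, on the other hand, is necessary for Lemma~\ref{Lkey}. For $2\le r\le d/2$, a counterexample
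is given by $a=1$ and $\mu(x,t)=t\zeta(x)$ with an unbounded $\zeta\in W_r$.
\end{remark}

We turn to the dependence on the control. Let $\|u_i\|_{L^r(Q)}\le R$, and let $(\rho_i,\mu_i)$ be
any corresponding solutions, $i=1,2$. Put $\xi:=\rho_2-\rho_1$ and $\eta:=\mu_2-\mu_1$. For
$\Phi\in\{F',g,g'\}$ and $w\in L^2(Q)$, let
\[
\langle\Phi\rangle:=\int_0^1\Phi'(\rho_1+\lambda\xi)\,d\lambda,\qquad
Lw:=\int_0^1DB[\rho_1+\lambda\xi]w\,d\lambda .
\]
Then $\Phi(\rho_2)-\Phi(\rho_1)=\langle\Phi\rangle\xi$ and $B[\rho_2]-B[\rho_1]=L\xi$. We introduce
the coefficients
\begin{equation}\label{coef}
\begin{aligned}
a&:=1+2g(\rho_1),&\qquad e&:=2\langle g\rangle\,\pt\mu_2+\langle g'\rangle\,\mu_2\,\pt\rho_1-\pt b,\\
b&:=\mu_2\,g'(\rho_2),&\qquad\kappa&:=\langle F'\rangle-\mu_2\langle g'\rangle .
\end{aligned}
\end{equation}
Subtracting the two state systems, we obtain $\xi(0)=\eta(0)=0$ and
\begin{align}
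a\eta_t+\tfrac12a_t\eta-\Delta\eta+e\,\xi+\pt(b\,\xi)&=u_2-u_1,\label{d1}\\
\xi_t+\kappa\,\xi+L\xi-g'(\rho_1)\,\eta&=0 .\label{d2}
\end{align}
By \eqref{emb} and \eqref{bound},
$\|\mu_2\,\pt\rho_i\|_{L^r(Q)}\le\|\mu_2\|_{r,\infty}\|\pt\rho_i\|_{\infty,r}\le C$ for $i=1,2$.
The convexity of $F_1$ gives $\kappa\ge-C(1+|\mu_2|)$. Therefore, with $\kappa^-$ denoting the
negative part of $\kappa$,
\begin{equation}\label{coefb}
\|a_t\|_{\infty,2}+\|b\|_{\infty,2}+\|b_t\|_{L^r(Q)}+\|e\|_{L^r(Q)}+\|\kappa^-\|_{\infty,1}\le C .
\end{equation}
For a.e. $x$, the function $\kappa(x,\cdot)$ is bounded, although in general not uniformly in $x$.
By \eqref{B1}, $Lw$ vanishes on $Q_t$ whenever $w$ does. Hence the adjoint of $L$ satisfies
\begin{equation}\label{Lstar}
\|L^*w\|_{L^2(Q^t)}\le C_B\|w\|_{L^2(Q^t)}\qquad\text{for }0\le t<T .
\end{equation}
We solve the system dual to \eqref{d1}--\eqref{d2} in $\cX_2\times\cY$, where
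\[
\cY:=L^2(\Omega;W^{1,1}(0,T)).
\]

\begin{lemma}\label{Ldual}
For every $f=(f_1,f_2)\in L^2(Q)^2$, there is a unique $(p,q)\in\cX_2\times\cY$ such that
$p(T)=q(T)=0$ and, a.e. in $Q$,
\begin{align}
-a\,p_t-\tfrac12a_t\,p-\Delta p-g'(\rho_1)\,q&=f_2,\label{p1}\\
-q_t+\kappa\,q+e\,p-b\,p_t+L^*q&=f_1 .\label{p2}
\end{align}
With $C$ depending only on $R$ and the data, we have
\begin{gather}
\|p\|_{\cX_2}+\|q\|_{\cY}\le C\|f\|_{L^2(Q)^2},\label{pest}\\
\int_Q(f_1\,\xi+f_2\,\eta)=\int_Qp\,(u_2-u_1).\label{dual}
\end{gather}
\end{lemma}

\begin{proof}
\step1 {\it The scalar equation.}
Let $\|\varphi\|_{2,1}<\infty$. For a.e. $x$, the unique absolutely continuous solution of
$-q_t+\kappa q=\varphi$, $q(T)=0$, is
\begin{equation}\label{voc}
q(x,t)=\int_t^TE(x,t,\tau)\,\varphi(x,\tau)\,d\tau,\qquad
E(x,t,\tau):=\exp\Bigl(-\int_t^\tau\kappa(x,t')\,dt'\Bigr).
\end{equation}
By \eqref{coefb}, $0<E\le C$ for $t\le\tau$. Hence
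\begin{equation}\label{qpt}
|q(x,t)|\le C\int_t^T|\varphi(x,\tau)|\,d\tau .
\end{equation}
Multiplying the equation by $\operatorname{sign}q$ and integrating in time gives
\[
\int_0^T\kappa^+|q|\,dt\le\int_0^T\bigl(|\varphi|+\kappa^-|q|\bigr)dt\le C\int_0^T|\varphi|\,dt .
\]
It follows from the equation that $\|q\|_\cY\le C\|\varphi\|_{2,1}$.

\step2 {\it The coupled system.}
Let $\hat q\in L^2(Q)$. By Lemma~\ref{Llin} with $s=2$ and reversed time, there is a unique
$p\in\cX_2$ with $p(T)=0$ that solves \eqref{p1} with $\hat q$ in place of $q$. It satisfies
\begin{equation}\label{pt}
\|p\|_{\cX_2(t,T)}\le C\bigl(\|f_2\|_{L^2(Q)}+\|\hat q\|_{L^2(Q^t)}\bigr).
\end{equation}
Put $\varphi:=f_1-ep+bp_t-L^*\hat q$, and let $\mathbf 1_t$ be the characteristic function of $Q^t$.
By H\"older's inequality, \eqref{emb} and \eqref{coefb},
\[
\|\mathbf 1_t\,ep\|_{2,1}+\|\mathbf 1_t\,bp_t\|_{2,1}
\le\|e\|_{r,2}\|\mathbf 1_t\,p\|_{\ell,2}+\|b\|_{\infty,2}\|p_t\|_{L^2(Q^t)}
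\le C\|p\|_{\cX_2(t,T)} .
\]
With \eqref{Lstar} and \eqref{pt}, this gives
$\|\mathbf 1_t\varphi\|_{2,1}\le C(\|f\|_{L^2(Q)^2}+\|\hat q\|_{L^2(Q^t)})$. Define $q\in\cY$ by
\eqref{voc}. Then, by \eqref{qpt},
\begin{equation}\label{qt}
\|q(t)\|_H^2\le C\Bigl(\|f\|_{L^2(Q)^2}^2+\int_t^T\|\hat q(\tau)\|_H^2\,d\tau\Bigr).
\end{equation}
The map $\hat q\mapsto q$ is affine, and its linear part satisfies \eqref{qt} with $f=0$. So one of
its powers is a contraction on $L^2(Q)$. Its fixed points correspond exactly to the solutions in
$\cX_2\times\cY$, which proves existence and uniqueness. For the fixed point, \eqref{qt} and Gronwall's
lemma give $\|q\|_{L^2(Q)}\le C\|f\|_{L^2(Q)^2}$. Now \eqref{pest} follows from \eqref{pt} and Step~1.

\step3 {\it Duality.}
All terms of \eqref{d1} belong to $L^2(Q)$. This follows from $|\xi|\le1$, \eqref{coefb}, the bound for
$\mu_2\pt\rho_i$, and $\|a_t\eta\|_{L^2(Q)}\le\|a_t\|_{\infty,2}\|\eta\|_{2,\infty}$. We multiply
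\eqref{d1} by $p$ and integrate by parts, in time for a.e. $x$ and in space for a.e. $t$. Using
\eqref{p1}, we get
\[
\int_Qp\,(u_2-u_1)=\int_Q\eta\,\bigl(f_2+g'(\rho_1)q\bigr)+\int_Q\xi\,(ep-bp_t).
\]
For a.e. $x$ we have $\int_0^T(\xi_t+\kappa\xi)q\,dt=\int_0^T\xi(-q_t+\kappa q)\,dt$. We insert
\eqref{d2} and \eqref{p2} and integrate over $\Omega$. The terms containing $L$ and $L^*$ cancel, and
we are left with
\[
\int_Qg'(\rho_1)\,\eta\,q=\int_Q\xi\,(f_1-ep+bp_t).
\]
The last two identities give \eqref{dual}.
\end{proof}

\begin{theorem}\label{Tstab}
Assume \eqref{r} and {\bf(A1)}--{\bf(A4)}.

\noindent{\rm(i)} If $\|u_i\|_{L^r(Q)}\le R$ and $(\rho_i,\mu_i)$ are corresponding solutions, $i=1,2$,
then
\[
\|\rho_2-\rho_1\|_{2,\infty}+\|\mu_2-\mu_1\|_{L^2(Q)}\le K_2\|u_2-u_1\|_{L^2(Q)},
\]
where $K_2$ depends only on $R$ and the data. In particular, solutions are unique, and the
control-to-state mapping $\cS:u\mapsto(\rho,\mu)$ is defined on all of $L^r(Q)$.

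\noindent{\rm(ii)} Let $u_n\wto u$ in $L^r(Q)$, $(\rho_n,\mu_n)=\cS(u_n)$ and $(\rho,\mu)=\cS(u)$. Then
\[
\|\rho_n-\rho\|_{2,\infty}+\|\mu_n-\mu\|_\cZ\to0,\qquad
\mu_n\wto\mu\ \text{ in }\cX_r,\qquad\pt\rho_n\wto\pt\rho\ \text{ in }L^2(Q).
\]
\end{theorem}

\begin{proof}
Choosing $f=(0,\eta)$ in \eqref{dual} and using \eqref{pest}, we get
$\|\eta\|_{L^2(Q)}\le C\|u_2-u_1\|_{L^2(Q)}$. The estimate for $\xi$ follows from \eqref{ode2}. This
proves (i) and completes the proof of Theorem~\ref{Tstate}.

In (ii), by \eqref{bound}, every subsequence of $(\mu_n)$ has a further subsequence that converges to
some $\tilde\mu$ weakly in $\cX_r$ and strongly in $\cZ$. By Lemma~\ref{Lode}, $\rho_n=\cR(\mu_n)$ then
converges to $\cR(\tilde\mu)$ in the stated senses. Passing to the limit as in Step~2 of the proof of
Theorem~\ref{Tstate}, we see that $(\cR(\tilde\mu),\tilde\mu)$ is a solution for $u$. By uniqueness it
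equals $(\rho,\mu)$, and the whole sequence converges.
\end{proof}

\section{Fr\'echet differentiability of the control-to-state mapping}

For $u_1,u_2\in L^r(Q)$, let
\[
\cP(u_1,u_2):L^2(Q)^2\to L^2(Q),\qquad f\mapsto p,
\]
be the linear operator given by Lemma~\ref{Ldual}. It is compact by \eqref{pest}. The identity
\eqref{dual} says that
\begin{equation}\label{secant}
\cS(u_2)-\cS(u_1)=\cP(u_1,u_2)^*(u_2-u_1).
\end{equation}
Differentiability of $\cS$ is thus reduced to continuity of $\cP$, and no Taylor expansion of $F'$ is
needed. If $u_1=u_2=u$ and $(\rho,\mu)=\cS(u)$, the coefficients \eqref{coef} and the operator $L$
become
\begin{equation}\label{diag}
\begin{gathered}
a=1+2g(\rho),\qquad b=\mu\,g'(\rho),\qquad e=g'(\rho)\,\mu_t,\\
\kappa=F''(\rho)-\mu\,g''(\rho),\qquad L=DB[\rho].
\end{gathered}
\end{equation}

\begin{lemma}\label{Lcont}
If $u_1^n\wto u$ and $u_2^n\wto u$ in $L^r(Q)$, then $\cP(u_1^n,u_2^n)\to\cP(u,u)$ in the operator norm.
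\end{lemma}

\begin{proof}
Since $\cP(u,u)$ is compact, it suffices to prove the following claim for all such sequences: if
$f^n\wto f$ in $L^2(Q)^2$, then $\cP(u_1^n,u_2^n)f^n\to\cP(u,u)f$ in $L^2(Q)$ along a subsequence.

Let $(\rho_i^n,\mu_i^n)=\cS(u_i^n)$ and $(\rho,\mu)=\cS(u)$. We write
$a_n,b_n,e_n,\kappa_n,L_n,E_n$ for the objects belonging to $(u_1^n,u_2^n)$, and omit the index for
those belonging to $(u,u)$. Let $(p_n,q_n)$ be the solution from Lemma~\ref{Ldual} with datum $f^n$.
By \eqref{pest} and Theorem~\ref{Tstab}(ii), we may assume that
\[
p_n\wto p\ \text{ in }\cX_2,\qquad p_n\to p\ \text{ in }L^2(Q),\qquad q_n\wto q\ \text{ in }L^2(Q),
\]
and that, for a.e. $x$ and $i=1,2$,
\begin{equation}\label{unif}
\rho_i^n(x,\cdot)\to\rho(x,\cdot)\quad\text{and}\quad\mu_i^n(x,\cdot)\to\mu(x,\cdot)
\quad\text{uniformly on }[0,T].
\end{equation}
We have to show that $p=\cP(u,u)f$.

\step1
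We have $a_n\to a$ and $g'(\rho_1^n)\to g'(\rho)$ boundedly a.e., and $\pt a_n\wto\pt a$ in $L^2(Q)$.
So every term of \eqref{p1} passes to the limit weakly in $L^1(Q)$. Also $p(T)=0$.

\step2
By Theorem~\ref{Tstab}(ii), the functions $b_n$, $\langle g\rangle_n$ and
$\langle g'\rangle_n\,\mu_2^n$ converge strongly in $L^2(Q)$ to $b$, $g'(\rho)$ and $g''(\rho)\mu$.
The derivatives $\pt\mu_2^n$ and $\pt\rho_1^n$ converge weakly in $L^2(Q)$. Hence $e_n\to e$ in the
sense of distributions, and by \eqref{coefb} also weakly in $L^2(Q)$. By {\bf(A4)} and dominated
convergence, $L_nw\to Lw$ in $L^2(Q)$ for each $w$, so that $L_n^*q_n\wto L^*q$. Altogether,
\[
\varphi_n:=f_1^n-e_np_n+b_n\pt p_n-L_n^*q_n\ \wto\ \varphi:=f_1-ep+b\,\pt p-L^*q
\quad\text{in }L^1(Q).
\]
As in the proof of Lemma~\ref{Ldual}, $\|\varphi\|_{2,1}<\infty$.

\step3
For a.e. $x$, the range of $\rho(x,\cdot)$ is a compact subset of $(0,1)$. Hence \eqref{unif} implies
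that $\kappa_n(x,\cdot)\to\kappa(x,\cdot)$ uniformly on $[0,T]$, and so
$E_n(x,\cdot,\cdot)\to E(x,\cdot,\cdot)$ pointwise. Recall also that $0<E_n\le C$. For
$\psi\in L^\infty(Q)$, formula \eqref{voc} and Fubini's theorem give
\[
\int_Qq_n\psi=\int_Q\varphi_n\Psi_n,\qquad\Psi_n(x,\tau):=\int_0^\tau E_n(x,t,\tau)\,\psi(x,t)\,dt .
\]
The functions $\Psi_n$ are uniformly bounded and converge a.e. to the function $\Psi$ defined in the
same way with $E$. The sequence $(\varphi_n)$ is weakly convergent in $L^1(Q)$, hence uniformly
integrable. By Egorov's theorem, $\int_Q\varphi_n\Psi_n\to\int_Q\varphi\Psi$. As $\psi$ is arbitrary,
$q$ is given by \eqref{voc}. Thus $q\in\cY$, $q(T)=0$, and \eqref{p2} holds. By the uniqueness in
Lemma~\ref{Ldual}, $p=\cP(u,u)f$.
\end{proof}

\begin{theorem}\label{Tdiff}
Assume \eqref{r} and {\bf(A1)}--{\bf(A4)}. Then $\cS:L^r(Q)\to L^2(Q)^2$ is continuously Fr\'echet
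differentiable, and $D\cS(u)h=\cP(u,u)^*h$ for all $u,h\in L^r(Q)$.
\end{theorem}

\begin{proof}
By \eqref{secant},
\[
\|\cS(u+h)-\cS(u)-\cP(u,u)^*h\|_{L^2(Q)^2}\le\|\cP(u,u+h)-\cP(u,u)\|\,\|h\|_{L^2(Q)} .
\]
By Lemma~\ref{Lcont}, the first factor on the right tends to zero as $\|h\|_{L^r(Q)}\to0$. The same
lemma shows that $u\mapsto\cP(u,u)^*$ is continuous in the operator norm.
\end{proof}

In other words, $D\cS(u)h$ is the solution by transposition of the linearized system, which is
\eqref{d1}--\eqref{d2} with the coefficients \eqref{diag} and with $h$ in place of $u_2-u_1$.

\section{Existence and first-order necessary conditions of optimality}

We write $\widehat J(u):=J(u,\cS(u))$ for the reduced cost.

\begin{theorem}\label{Texist}
Assume \eqref{r} and {\bf(A1)}--{\bf(A5)}. Suppose that $\uad$ is bounded in $L^r(Q)$, or that $r=2$
and $\beta_3>0$. Then {\bf(CP)} has a solution.
\end{theorem}

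\begin{proof}
In both cases a minimizing sequence $(u_n)$ is bounded in $L^r(Q)$. A subsequence converges weakly
to some $\bu$, which belongs to the closed convex set $\uad$. By Theorem~\ref{Tstab}(ii),
$\cS(u_n)\to\cS(\bu)$ in $L^2(Q)^2$. Hence $\widehat J(\bu)\le\liminf\widehat J(u_n)$.
\end{proof}

For $\bu\in L^r(Q)$ and $(\br,\bmu)=\cS(\bu)$, the adjoint system has the same form as in \cite{CGS}:
\begin{align}
&-(1+2g(\br))\,p_t-g'(\br)\,\br_t\,p-\Delta p-g'(\br)\,q=\beta_2(\bmu-\mu_Q),\label{as1}\\
&-q_t+\bigl(F''(\br)-\bmu\,g''(\br)\bigr)q+g'(\br)(\bmu_t\,p-\bmu\,p_t)+DB[\br]^*q
=\beta_1(\br-\rho_Q),\label{as2}\\
&\dn p=0\ \text{ on }\Sigma,\qquad p(T)=q(T)=0\ \text{ in }\Omega.\label{as3}
\end{align}
Both equations are required to hold a.e. in $Q$.

\begin{theorem}\label{Tadj}
Assume \eqref{r} and {\bf(A1)}--{\bf(A5)}. For every $\bu\in L^r(Q)$, the system
\eqref{as1}--\eqref{as3} has a unique solution with
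\[
p\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W_2),\qquad q\in L^2(\Omega;W^{1,1}(0,T)).
\]
If $r>(d+2)/2$, then also $q\in H^1(0,T;H)$.
\end{theorem}

\begin{proof}
By \eqref{diag}, this is the system of Lemma~\ref{Ldual} for $u_1=u_2=\bu$ and
\begin{equation}\label{fbar}
f=\overline f:=\bigl(\beta_1(\br-\rho_Q),\,\beta_2(\bmu-\mu_Q)\bigr).
\end{equation}
Since $\cX_2\subset C^0([0,T];V)$, the first assertion follows. Now let $r>(d+2)/2$. Then $\bmu$ and
$F''(\br)$ are bounded by \eqref{sep}. Moreover, $\bmu_t\in L^r(Q)$, and $p\in L^\ell(Q)$ by
\eqref{emb2}, so that $\bmu_tp\in L^2(Q)$. Hence \eqref{as2} shows that $q_t\in L^2(Q)$.
\end{proof}

We call $\bu\in\uad$ \emph{locally optimal} if it minimizes $\widehat J$ over the intersection of
$\uad$ with some ball of $L^r(Q)$ centered at $\bu$. The following is our main result.

\begin{theorem}\label{Tmain}
Let $d\ge1$, and assume \eqref{r} and {\bf(A1)}--{\bf(A5)}. Then $\widehat J$ is continuously
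Fr\'echet differentiable on $L^r(Q)$, and
\begin{equation}\label{grad}
D\widehat J(\bu)h=\int_Q(p+\beta_3\bu)\,h\qquad\text{for all }\bu,h\in L^r(Q),
\end{equation}
where $(p,q)$ is the adjoint state belonging to $\bu$. Every locally optimal control $\bu$ satisfies
\begin{equation}\label{vi}
\int_Q(p+\beta_3\bu)(v-\bu)\ge0\qquad\text{for all }v\in\uad .
\end{equation}
\end{theorem}

\begin{proof}
The functional $J$ is a continuous quadratic polynomial on $L^2(Q)^3$. By Theorem~\ref{Tdiff} and the
chain rule, $\widehat J$ is of class $C^1$. With $\overline f$ from \eqref{fbar},
\[
D\widehat J(\bu)h=\bigl(\overline f,\cP(\bu,\bu)^*h\bigr)_{L^2(Q)^2}+\beta_3\int_Q\bu\,h .
\]
This is \eqref{grad}, because $\cP(\bu,\bu)\overline f=p$. If $\bu$ is locally optimal and
$v\in\uad$, the convexity of $\uad$ gives $\widehat J(\bu+\lambda(v-\bu))\ge\widehat J(\bu)$ for small
$\lambda>0$. Hence $D\widehat J(\bu)(v-\bu)\ge0$.
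\end{proof}

We conclude with box constraints. Part (iii) below shows that, under mild conditions, the singular
behavior of Remark~\ref{Rsep} does not occur at optimal controls. For semilinear equations, results in
this spirit are due to Casas and Wachsmuth \cite{CW}.

\begin{corollary}\label{Cbox}
Assume \eqref{r} and {\bf(A1)}--{\bf(A5)} with
$\uad=\{u\in L^r(Q):u_{\min}\le u\le u_{\max}\text{ a.e.}\}$, where
$u_{\min}:Q\to[-\infty,\infty)$ and $u_{\max}:Q\to(-\infty,\infty]$ are measurable. Let $\bu$ be
locally optimal, with state $(\br,\bmu)$ and adjoint state $(p,q)$.

\noindent{\rm(i)} If $\beta_3>0$, then $\bu=\max\{u_{\min},\min\{u_{\max},-p/\beta_3\}\}$ a.e. in $Q$.

\noindent{\rm(ii)} If $\beta_3=0$, then $\bu=u_{\min}$ a.e. on $\{p>0\}$ and $\bu=u_{\max}$ a.e. on
$\{p<0\}$.

\noindent{\rm(iii)} Let $d\le3$, $r=2$, $\beta_3>0$ and $\mu_0\in W_2$, and suppose that $\uad$
contains some $u^\circ\in L^3(Q)$. Then $\bmu\in C^0(\overline Q)$, $\br$ is bounded away from $0$
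and $1$, and $q\in H^1(0,T;H)$.
\end{corollary}

\begin{proof}
Let $G:=p+\beta_3\bu$, and let $v$ be the pointwise projection of $\bu-\operatorname{sign}G$ onto
$[u_{\min},u_{\max}]$. Then $|v-\bu|\le1$, so $v\in\uad$, and $G(v-\bu)\le0$ a.e. By \eqref{vi}, this
product vanishes a.e. Thus $\bu=u_{\min}$ where $G>0$, and $\bu=u_{\max}$ where $G<0$. This proves (i)
and (ii).

In (iii), the projection in (i) is $1$-Lipschitz and fixes $u^\circ$. Hence
$|\bu-u^\circ|\le|p/\beta_3+u^\circ|$. Since $p\in C^0([0,T];V)\subset L^3(Q)$, we obtain
$\bu\in L^3(Q)$. By Remark~\ref{Rtrace}, $\mu_0\in\cT_3$. So Theorems~\ref{Tstate} and~\ref{Tadj} apply
to $\bu$ with the exponent $3>(d+2)/2$. By uniqueness for $r=2$, the state and adjoint state they
provide are $(\br,\bmu)$ and $(p,q)$.
\end{proof}

\end{document}
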